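# A short proof of the corrected Lasso bound under dependent measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the regression model
$$y=X_0\beta^*+\epsilon,\qquad X=X_0+W,$$
in which only $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times m}$ are observed, the rows of $X_0$ are independent, and the columns of $W$ are independent. Rudelson and Zhou proved $\ell_1$ and $\ell_2$ error bounds for the corrected Lasso in this model. We give a short proof of their theorem, with fewer hypotheses, smaller constants and a smaller failure probability. The restricted eigenvalue condition comes from one union bound, over the averages of $k$ signed coordinate vectors, and one exact second moment identity. No covering argument, convex hull estimate or cone condition is needed, and the only result quoted is the Hanson–Wright inequality. The same proof gives their refined bound for small measurement errors.

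## 1. Introduction

When covariates are observed with additive noise, the sample Gram matrix is biased. Removing the bias produces a matrix that is indefinite in high dimensions. Loh and Wainwright [LW12] showed that a Lasso built on this matrix still estimates a sparse vector at the usual rate. Rudelson and Zhou [RZ] extended this to errors that are correlated across observations, with the size of the correction estimated from the same data. Their main theorem, [RZ, Theorem 3], is the subject of this paper.

### 1.1. The model and the method

Let $m\ge2$, and let $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$ be symmetric and positive definite. The data are
$$y=X_0\beta^*+\epsilon,\qquad X=X_0+W,\qquad X_0=Z_1A^{1/2},\qquad W=B^{1/2}Z_2. \tag{1.1}$$
All entries of $Z_1,Z_2\in\mathbb R^{n\times m}$ and $\epsilon\in\mathbb R^n$ are independent and centered. Those of $Z_1,Z_2$ have variance $1$ and $\psi_2$ norm at most $K$, so $K\ge1$. Those of $\epsilon$ have $\psi_2$ norm at most $M_\epsilon$. The vector $\beta^*$ is fixed and has at most $d$ nonzero coordinates, where $1\le d\le m$.

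As in [RZ], the model is made identifiable by assuming $\operatorname{tr}A=m$. The noise level $\tau_B=\operatorname{tr}(B)/n$ is unknown. Put
$$\hat\tau_B=\Big(\frac{\|X\|_F^2}{mn}-1\Big)_+,\qquad \hat\Gamma=\frac1nX^TX-\hat\tau_BI_m,\qquad \hat\gamma=\frac1nX^Ty .$$
For $\lambda,b_0>0$, the corrected Lasso is any
$$\hat\beta\in\operatorname*{arg\,min}_{\|\beta\|_1\le b_0\sqrt d}\ \tfrac12\beta^T\hat\Gamma\beta-\langle\hat\gamma,\beta\rangle+\lambda\|\beta\|_1. \tag{1.2}$$

### 1.2. Our contributions

The analysis of (1.2) rests on two estimates: an upper bound on $\|\hat\gamma-\hat\Gamma\beta^*\|_\infty$, and a restricted eigenvalue (RE) inequality
$$v^T\hat\Gamma v\ge\alpha\|v\|_2^2-\tau\|v\|_1^2\qquad\text{for all }v\in\mathbb R^m .$$
Most of the work in [RZ] goes into the second. There, $X^TX$ is split into signal, noise and cross terms, and each is bounded on pairs of sparse vectors by an $\varepsilon$-net (Lemmas 40 and 41, Corollary 42). These bounds are combined with a trace estimate (Lemma 5, Theorem 26) and extended to all vectors through convex hulls (Lemmas 36, 37 and 39, Corollary 25).

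Two observations replace this chain.

1. **There is no need to split $X^TX$.** The vector $Xz$ is a linear image of independent variables, and its covariance has effective rank at least that of $B$. One application of Hanson–Wright therefore bounds the relative error of $\|Xz\|_2^2$.
2. **There is no need to control all sparse vectors.** It is enough to test the finitely many averages of $k$ signed coordinate vectors. Taking an expectation then gives the RE inequality on all of $\mathbb R^m$. The test set contains the coordinate vectors, so the same event also controls the diagonal and $\hat\tau_B$.

The argument involves neither the sparse eigenvalues of $A$ nor its condition number.

### 1.3. Discussion

The averaging step is Maurey's empirical method [P81], which was applied to RE conditions in [RZ13]. The closest earlier statements are Oliveira's transfer principle [O13, Lemma 5.1] and its version in [LM17, Lemma 2.7]. Lemma 7 below has the same proof. Those statements assume a bound on *all* sparse vectors, which must first be obtained by a net, VC or PAC-Bayesian argument. We skip that step because the proof only evaluates the form on a finite grid.

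The grid form of the inequality is known in optimization over the simplex [BK02, N03, KLS13]. Union bounds over this grid are familiar from convex aggregation; see [L13, B17]. In the final deterministic step we absorb the RE tolerance into the penalty, following [LW15]. What we contribute is the use of these devices to shorten the proof of the theorem of [RZ].

**Notation.** For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The effective rank of $B$ is $r(B)=\operatorname{tr}B/\|B\|_2\le n$. We write $e_j$ for the coordinate vectors and $v_J$ for the restriction of $v$ to $J$. Finally, $\|\zeta\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\zeta^2/t^2}\le2\}$.

## 2. Assumptions and preliminary results

The model of Section 1.1 is assumed throughout. Write $\lambda_{\min}=\lambda_{\min}(A)$ and $a_{\max}=\max_jA_{jj}$, and set
$$\alpha=\tfrac58\lambda_{\min},\qquad w=a_{\max}+\tau_B,\qquad D_*=a_{\max}+\|B\|_2,\qquad D=\|A\|_2+\|B\|_2 .$$
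Since $\operatorname{tr}A=m$, we have $\lambda_{\min}\le1\le a_{\max}\le w\le D_*\le D$.

Let $\Sigma=\frac1n\mathbb EX^TX=A+\tau_BI_m$ and $\Delta=\frac1nX^TX-\Sigma$. Then $\hat\tau_B=(\tau_B+\frac1m\operatorname{tr}\Delta)_+$, and hence
$$\hat\Gamma-A=\Delta-(\hat\tau_B-\tau_B)I_m,\qquad |\hat\tau_B-\tau_B|\le\tfrac1m|\operatorname{tr}\Delta|. \tag{2.1}$$

**Theorem 1 (Hanson–Wright inequality [RV13, Theorem 1.1]).** *There is an absolute constant $c\in(0,1]$ with the following property. If $\xi$ has independent centered coordinates of $\psi_2$ norm at most $K$, then for every square matrix $M$ and every $u>0$,*
$$\mathbb P\big(|\xi^TM\xi-\mathbb E\xi^TM\xi|>u\big)\le2\exp\Big[-c\min\Big(\frac{u^2}{K^4\|M\|_F^2},\frac u{K^2\|M\|_2}\Big)\Big].$$

Fix any $C_0\ge4/c$, which is the requirement placed on $C_0$ in [RZ]. Define
$$\rho_n=C_0K\sqrt{\frac{\log m}n},\qquad \mu_0=K\rho_n\sqrt{D_*}\Big(\sqrt{\tau_B}+\sqrt{D/m}\Big),\qquad \omega_0=\rho_nM_\epsilon\sqrt w .$$
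Note that $\mu_0\le2DK\rho_n$.

The remaining parameters are those of [RZ], and they are needed only for Theorem 3. Fix $0<c'\le K^{-4}$ and put $C=C_0/\sqrt{c'}$. Let $\rho_{\max}(s,A)$ be the maximum of $v^TAv$ over $s$-sparse unit vectors, and let $\varpi(s)=\rho_{\max}(s,A)+\tau_B$. The function $\varpi$ is nondecreasing, with $w\le\varpi(s)\le D$. Let $s_0$ be the largest integer with
$$\sqrt{s_0}\,\varpi(s_0)\le\frac{\lambda_{\min}}{32C}\sqrt{\frac n{\log m}} .$$
We assume $s_0\ge1$, whereas [RZ] assumes $s_0\ge32$. Set
$$M_A=\frac{64C\varpi(s_0)}{\lambda_{\min}},\qquad M_+=\frac{32C\varpi(s_0+1)}{\lambda_{\min}},\qquad \mathcal V=\frac{3e}2M_A^3 .$$

Section 3 states the results. Sections 4 and 5 prove the two estimates, and Section 6 combines them. Section 7 translates the result into the parameters of [RZ].

## 3. Main results on the statistical error

For an integer $k\ge2$, let $N_k=\binom{2m+k-1}k$. Then $2m\le N_k\le(e+2em/k)^k$.

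**Theorem 2 (General form).** *Let $k\ge2$ and $\|\beta^*\|_2\le b_0$. Suppose that*
$$r(B)\ge\Big(\frac{8C_0K^2w}{\lambda_{\min}}\Big)^2\log N_k \tag{3.1}$$
*and*
$$\lambda\ge2(\mu_0\|\beta^*\|_2+\omega_0),\qquad \lambda\ge\frac{\lambda_{\min}b_0\sqrt d}{k-1}. \tag{3.2}$$
*Then with probability at least $1-6/m^3$, every solution of (1.2) satisfies*
$$\|\hat\beta-\beta^*\|_2\le\frac4\alpha\lambda\sqrt d,\qquad \|\hat\beta-\beta^*\|_1\le\frac8\alpha\lambda d. \tag{3.3}$$

A particular choice of $k$ gives the theorem of Rudelson and Zhou.

**Theorem 3 (The Rudelson–Zhou bound).** *Suppose that $n\le(\mathcal V/e)\,m\log m$ and*
$$r(B)\ge16c'K^4\frac n{\log m}\log\frac{\mathcal Vm\log m}n. \tag{3.4}$$
*Let $\phi b_0^2\le\|\beta^*\|_2^2\le b_0^2$ for some $0<\phi\le1$. Let $\lambda\ge4\psi\sqrt{\log m/n}$, where $\psi$ and $d$ satisfy either*
$$\psi=2C_0DK\big(K\|\beta^*\|_2+M_\epsilon\big),\qquad d\le\frac{c'\phi K^4}{40M_+^2}\,\frac n{\log m}, \tag{a}$$
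*or, with $\theta=\sqrt{\tau_B}+2(\|A\|_2^{1/2}+\|B\|_2^{1/2})/\sqrt m$,*
$$\begin{gathered}\psi=C_0\big(\|B\|_2^{1/2}+a_{\max}^{1/2}\big)K\big(\theta K\|\beta^*\|_2+M_\epsilon\big),\\ d\le\frac{c'D_*}{160M_+^2\varpi(s_0+1)^2}\Big(\frac{K^2M_\epsilon^2}{b_0^2}+\theta^2K^4\phi\Big)\frac n{\log m}.\end{gathered} \tag{b}$$
*Then (3.3) holds with probability at least $1-6/m^3$.*

Rudelson and Zhou also study the conic estimator of [BRT14]. For $\nu,\mu,\omega>0$, it is defined by
$$(\hat\beta,\hat t)\in\operatorname{arg\,min}\big\{\|\beta\|_1+\nu t:\ \|\hat\gamma-\hat\Gamma\beta\|_\infty\le\mu t+\omega,\ \|\beta\|_2\le t\big\}. \tag{3.5}$$
The estimates of Section 4 suffice for it as well. The proof is in the Appendix.

**Theorem 4 (Conic estimator).** *Let $r(B)\ge\log m$, $\mu\ge2DK\rho_n$ and $\omega\ge\omega_0$. Put $h=2+\nu$ and $E=\mu\|\beta^*\|_2+\omega$. Suppose that $v^TAv\ge\kappa\|v_J\|_2^2$ whenever $|J|\le d$ and $\|v_{J^c}\|_1\le(1+\nu)\|v_J\|_1$, and that*
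$$2(1+1/\nu)h^2\mu d\le\kappa. \tag{3.6}$$
*Then with probability at least $1-7/m^2$, every solution of (3.5) satisfies, for all $1\le q\le2$,*
$$\|\hat\beta-\beta^*\|_q\le\frac{4h^2}\kappa Ed^{1/q},\qquad \frac1n\|X_0(\hat\beta-\beta^*)\|_2^2\le\frac{20h^2}\kappa E^2d .$$
*The second bound holds for $X$ in place of $X_0$ after adding $\tau_B\|\hat\beta-\beta^*\|_2^2$ to its right side.*

### 3.1. Discussion of the statements

Case (a) of Theorem 3 contains [RZ, Theorem 3], and case (b) contains its refinement [RZ, Theorem 6]. Those theorems have constants $20$ and $80$ in (3.3), and their failure probability is $22/m^3$ plus two exponential terms.

Several of their hypotheses are not needed here. These include the bounds on the condition number of $A$ and on $\tau_B$ in their assumption (A3), the stable rank condition on $B$, the requirement that $m$ be large, and the inequality $M_\epsilon^2\le\phi K^2b_0^2$.

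Theorem 2 can permit a much larger support than Theorem 3. Take $A=\frac12(I+\mathbf 1\mathbf 1^T)$, $B=I$ and $\log m\ll n\le m$, with $K$, $M_\epsilon$, $b_0$ and $\|\beta^*\|_2$ of order one. Since $\varpi(s)\asymp s$, condition (a) requires $d\lesssim(n/\log m)^{1/3}$. Theorem 2 applies with $k\asymp n/\log m$ and $\lambda\asymp\sqrt{\log m/n}$ for all $d\lesssim n/\log m$.

Theorem 4 corresponds to [RZ, Theorem 4]. For $\mu\asymp DK\rho_n$, condition (3.6) is their condition $d\le c_0\sqrt{n/\log m}$, with $c_0$ small as in their proof. Their prediction bound is displayed with $X$, but the argument given for it [RZ, Section 13] estimates the risk with $X_0$. For $X$, we prove it only with the extra term stated above.

## 4. Stochastic error terms

Collect the entries of $Z_1$, $Z_2$ and $K\epsilon/M_\epsilon$ into one vector $\xi$, omitting $\epsilon$ if $M_\epsilon=0$. Its coordinates are independent and centered, with $\psi_2$ norm at most $K$.

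For fixed $z\in\mathbb R^m$, each vector $U$ in the table has the form $U=P\xi$ with $P$ deterministic. We record $H_U=PP^T$, which in the first four rows is the covariance of $U$.

| $U$ | $H_U$ |
|---|---|
| $X_0z$ | $(z^TAz)I_n$ |
| $Wz$ | $(z^Tz)B$ |
| $Xz$ | $(z^TAz)I_n+(z^Tz)B$ |
| $\operatorname{vec}X$ | $A\otimes I_n+I_m\otimes B$ |
| $\epsilon$ | $(M_\epsilon/K)^2I_n$ |

Every matrix in the table satisfies
$$r(B)\,\|H_U\|_2\le\operatorname{tr}H_U. \tag{4.1}$$
Indeed, this inequality holds for $I_n$, $B$, $A\otimes I_n$ and $I_m\otimes B$, and the triangle inequality extends it to nonnegative combinations.

**Lemma 5.** *Let $U,V$ be vectors of the same dimension from the table, and let $0<t\le r(B)$. With probability at least $1-2e^{-4t}$,*
$$|\langle U,V\rangle-\mathbb E\langle U,V\rangle|\le C_0K^2\sqrt{t\,\|H_U\|_2\operatorname{tr}H_V}.$$

*Proof.* Write $U=P\xi$ and $V=Q\xi$, where we may assume $P,Q\neq0$. Apply Theorem 1 to $M=P^TQ$ and $u=C_0K^2\sqrt t\,\|P\|_2\|Q\|_F$, which is the stated bound. We have $\|M\|_F\le\|P\|_2\|Q\|_F$. By (4.1), we also have $\|M\|_2\le\|P\|_2\|Q\|_2\le\|P\|_2\|Q\|_F/\sqrt t$. The minimum in Theorem 1 is therefore at least $\min(C_0^2,C_0)\,t\ge4t/c$. ∎

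**Lemma 6.** *If $r(B)\ge\log m$, then with probability at least $1-5/m^3$,*
$$\|\hat\gamma-\hat\Gamma\beta^*\|_\infty\le\mu_0\|\beta^*\|_2+\omega_0 .$$

*Proof.* Since $y-X\beta^*=\epsilon-W\beta^*$,
$$\hat\gamma-\hat\Gamma\beta^*=\tfrac1nX^T\epsilon-\big(\tfrac1nX^TW\beta^*-\tau_B\beta^*\big)+(\hat\tau_B-\tau_B)\beta^* .$$
The first two terms are centered, because $\mathbb EX^TW=n\tau_BI_m$. Apply Lemma 5 with $t=\log m$ to the pairs $(\epsilon,Xe_j)$ and $(Xe_j,W\beta^*)$ for $j\le m$, and to $(\operatorname{vec}X,\operatorname{vec}X)$. This gives
$$\begin{aligned}\big|\tfrac1n\langle\epsilon,Xe_j\rangle\big|&\le\rho_nM_\epsilon\sqrt w,\\ \big|\tfrac1n\langle Xe_j,W\beta^*\rangle-\tau_B\beta_j^*\big|&\le K\rho_n\sqrt{D_*\tau_B}\,\|\beta^*\|_2,\\ \tfrac1m|\operatorname{tr}\Delta|&\le K\rho_n\sqrt{D(1+\tau_B)/m},\end{aligned}$$
except with probability $2(2m+1)/m^4\le5/m^3$. The claim follows from (2.1) and $1+\tau_B\le D_*$. ∎

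## 5. Lower and Upper RE conditions

Let
$$G_k=\Big\{\frac{u_1+\dots+u_k}k:\ u_1,\dots,u_k\in\{\pm e_1,\dots,\pm e_m\}\Big\}.$$
Counting multisets gives $|G_k|\le N_k$. Each $e_j$ belongs to $G_k$.

**Lemma 7.** *Let $k\ge2$, and let $M$ be symmetric with $z^TMz\ge0$ for all $z\in G_k$. Then*
$$v^TMv\ge-\frac{\max_jM_{jj}}{k-1}\,\|v\|_1^2\qquad\text{for all }v\in\mathbb R^m .$$

*Proof.* Assume $\|v\|_1=1$. Draw $u_1,\dots,u_k$ independently, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Each has mean $v$, and their average $z$ lies in $G_k$. Hence
$$0\le\mathbb E\,z^TMz=\frac{k-1}k\,v^TMv+\frac1k\sum_j|v_j|M_{jj}.$$
The last sum is at most $\max_jM_{jj}$. ∎

**Lemma 8.** *Under (3.1), with probability at least $1-1/m^3$,*
$$|v^T(\hat\Gamma-A)v|\le\frac38\,v^TAv+\frac{\lambda_{\min}}{4(k-1)}\|v\|_1^2\qquad\text{for all }v\in\mathbb R^m .$$

*Proof.* Put $t=\log N_k$ and $\delta=\lambda_{\min}/(8w)\le1/8$. Condition (3.1) says that $C_0K^2\sqrt{t/r(B)}\le\delta$. In particular, $t\le r(B)$.

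Apply Lemma 5 to $U=V=Xz$ for each $z\in G_k$. Using (4.1) and $\operatorname{tr}H_{Xz}=n\,z^T\Sigma z$, we obtain
$$|z^T\Delta z|\le\delta\,z^T\Sigma z\qquad\text{for all }z\in G_k, \tag{5.1}$$
except with probability $2N_k^{-3}\le m^{-3}$.

Assume (5.1). Taking $z=e_j$ gives $|\Delta_{jj}|\le\delta w$, so $|\hat\tau_B-\tau_B|\le\delta w$ by (2.1). The two matrices $\delta\Sigma\pm\Delta$ satisfy the hypothesis of Lemma 7, and their diagonal entries are at most $2\delta w$. Therefore, for all $v$,
$$|v^T\Delta v|\le\delta\,v^T\Sigma v+\frac{2\delta w}{k-1}\|v\|_1^2 .$$
By (2.1) and $\tau_B\le w$,
$$|v^T(\hat\Gamma-A)v|\le\delta\,v^TAv+2\delta w\|v\|_2^2+\frac{2\delta w}{k-1}\|v\|_1^2 .$$
It remains to use $\delta\le1/8$ and $2\delta w=\lambda_{\min}/4$. ∎

## 6. Proof of Theorem 2

By (3.1), $r(B)\ge\log N_k\ge\log m$. So the conclusions of Lemmas 6 and 8 hold together with probability at least $1-6/m^3$. We work on this event, and write $v=\hat\beta-\beta^*$ and $S=\operatorname{supp}\beta^*$.

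The vector $\beta^*$ is feasible in (1.2), since $\|\beta^*\|_1\le\sqrt d\,\|\beta^*\|_2\le b_0\sqrt d$. Compare the objective at $\hat\beta$ and at $\beta^*$. Lemma 6 and the first condition in (3.2) give
$$\begin{aligned}\tfrac12v^T\hat\Gamma v&\le\langle\hat\gamma-\hat\Gamma\beta^*,v\rangle+\lambda\big(\|\beta^*\|_1-\|\hat\beta\|_1\big)\\&\le\tfrac\lambda2\|v\|_1+\lambda\big(2\|v_S\|_1-\|v\|_1\big)\le2\lambda\sqrt d\,\|v\|_2-\tfrac\lambda2\|v\|_1 .\end{aligned}$$
On the other hand, $\|v\|_1\le2b_0\sqrt d$. Lemma 8 and the second condition in (3.2) give
$$v^T\hat\Gamma v\ge\alpha\|v\|_2^2-\frac{\lambda_{\min}}{4(k-1)}\|v\|_1^2\ge\alpha\|v\|_2^2-\tfrac\lambda2\|v\|_1 .$$
Combining the two,
$$\frac\alpha2\|v\|_2^2+\frac\lambda4\|v\|_1\le2\lambda\sqrt d\,\|v\|_2\le\frac\alpha2\|v\|_2^2+\frac{2\lambda^2d}\alpha .$$
The first inequality yields $\|v\|_2\le4\lambda\sqrt d/\alpha$. Comparing the two ends yields $\|v\|_1\le8\lambda d/\alpha$. ∎

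## 7. Proof of Theorem 3

We check the hypotheses of Theorem 2 for
$$k=\lceil x\rceil+1,\qquad\text{where } x=\frac{4n}{M_A^2\log m}.$$
The definition of $s_0$ gives $x\ge s_0\ge1$, so $x\le k-1$ and $k\le3x$.

*Condition (3.1).* Let $L=\log(\mathcal Vm\log m/n)$, so that $L\ge1$. Since $M_A\ge1$, both $e$ and $2em/x=eM_A^2m\log m/(2n)$ are at most $e^L$. Hence
$$\log N_k\le3x\log(e+2em/x)\le6xL .$$
Since $w\le\varpi(s_0)$ and $C_0=\sqrt{c'}\,C$, it follows from (3.4) that
$$\Big(\frac{8C_0K^2w}{\lambda_{\min}}\Big)^2\log N_k\le\frac{c'K^4M_A^2}{64}\cdot6xL=\frac38c'K^4\frac{nL}{\log m}\le r(B).$$

*The first condition in (3.2).* In both cases, $\mu_0\|\beta^*\|_2+\omega_0\le\psi\sqrt{\log m/n}\le\lambda/4$. In case (a), this follows from $\mu_0\le2DK\rho_n$ and $\sqrt w\le D$. In case (b), it follows from $\sqrt w\le\sqrt{D_*}\le\|B\|_2^{1/2}+a_{\max}^{1/2}$ and $\sqrt{\tau_B}+\sqrt{D/m}\le\theta$.

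*The second condition in (3.2).* Multiply the bound on $d$ by $b_0^2$ and use $\phi b_0^2\le\|\beta^*\|_2^2$. In case (a), use also $\varpi(s_0+1)\le D$. In both cases we obtain
$$b_0^2d\le\frac{c'\psi^2}{160M_+^2C_0^2\varpi(s_0+1)^2}\,\frac n{\log m}=\frac{32^2}{160}\,\frac{\psi^2}{\lambda_{\min}^2M_+^4}\,\frac n{\log m}.$$
Since $32^2/160\le16$ and $M_A\le2M_+$,
$$\lambda_{\min}b_0\sqrt d\le4\psi\sqrt{\frac{\log m}n}\cdot\frac n{M_+^2\log m}\le\lambda x\le\lambda(k-1).$$
Theorem 2 now applies. ∎

## 8. Conclusion

The error bounds for the corrected Lasso follow from one concentration estimate, applied to finitely many pairs of vectors, and one averaging identity. The dependence among observations is handled by the effective rank inequality (4.1).

Lemma 8 is two-sided, so it also gives an Upper RE condition with smoothness $\frac{11}8\lambda_{\max}(A)$, of the kind used in [RZ] to study gradient descent. We have not reproved those optimization results, nor the refined conic bound [RZ, Theorem 7].

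## Appendix. Proof of Theorem 4

This proof combines the cone argument of [BRT14] with an entrywise comparison of Gram matrices, as in [GB09].

Apply Lemma 5 with $t=\log m$ to all pairs $(Xe_i,Xe_j)$ and $(X_0e_i,X_0e_j)$. Except with probability $4/m^2+5/m^3\le7/m^2$, the conclusion of Lemma 6 holds and
$$\|\Delta\|_{\max}\le\mu/2,\qquad\|\tfrac1nX_0^TX_0-A\|_{\max}\le\mu/2. \tag{A.1}$$
On this event, $\|\hat\Gamma-A\|_{\max}\le\mu$ by (2.1), and $(\beta^*,\|\beta^*\|_2)$ is feasible in (3.5).

Let $v=\hat\beta-\beta^*$, $S=\operatorname{supp}\beta^*$ and $F=v^TAv$. Optimality gives $\|\hat\beta\|_1+\nu\hat t\le\|\beta^*\|_1+\nu\|\beta^*\|_2$, and feasibility gives $\hat t\ge\|\hat\beta_S\|_2\ge\|\beta^*\|_2-\|v_S\|_1$. Hence
$$\hat t\le\|\beta^*\|_2+\|v\|_1/\nu,\qquad\|v_{S^c}\|_1\le(1+\nu)\|v_S\|_1 .$$
The last inequality persists when $S$ is replaced by the set $T$ of the $d$ largest coordinates of $v$ in absolute value. Thus $\|v\|_1\le h\sqrt d\,\|v_T\|_2$ and $\|v_{T^c}\|_2^2\le\|v_{T^c}\|_1\|v_T\|_1/d\le(1+\nu)\|v_T\|_2^2$. By the hypothesis on $A$,
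$$\|v\|_1^2\le h^2dF/\kappa,\qquad\|v\|_2^2\le hF/\kappa. \tag{A.2}$$

The constraints at $\hat\beta$ and $\beta^*$ give $\|\hat\Gamma v\|_\infty\le2E+\mu\|v\|_1/\nu$. By (A.2) and (3.6),
$$F\le v^T\hat\Gamma v+\mu\|v\|_1^2\le2E\|v\|_1+(1+1/\nu)\mu\|v\|_1^2\le2Eh\sqrt{dF/\kappa}+F/2 .$$
So $F\le16h^2E^2d/\kappa$. Substituting into (A.2) gives the bounds for $q=1$ and $q=2$, and Hölder's inequality gives the intermediate values.

Finally, (A.1) shows that both $\frac1n\|X_0v\|_2^2$ and $\frac1n\|Xv\|_2^2-\tau_B\|v\|_2^2$ are at most $F+\frac\mu2\|v\|_1^2\le\frac54F$. ∎
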